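# Doubly Exponential Error Growth for Nash Mixtures of Proprietary Agents with a Shared Black-Box Encoder

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural way to build an ensemble of proprietary models is to attach separately controlled linear heads to one pre-trained encoder. Yang, Tavakoli, Emerson and Kratsios (2025) synchronize black-box agents by playing the feedback Nash equilibrium of a linear-quadratic game over a look-back window of length $T$. We ask what accuracy guarantee this equilibrium can have. We study a case in which everything appears benign: the encoder is shared, the mixture weights are constant, and the target jumps once. The equilibrium then always exists and is unique.

We determine how much worse than doing nothing it can be. Let $n$ be the smaller of the output dimension and the number of distinct values of $(\text{weight})^2/\text{ridge}$ among the agents. With one bounded feature vector per step, the worst-case ratio of tracking losses is $1$ for $n=1$, $e^{\Theta(T)}$ for $n=2$, and $\exp(\Theta(\phi_n^T))$ for $n\ge3$. Here $\phi_3$ is the golden ratio, $\phi_4$ is the tribonacci constant, and so on. Three copies of one agent with distinct mixture weights suffice for doubly exponential growth, however strongly they are regularized. The equilibrium decoders also grow doubly exponentially for random features with probability bounded away from zero, and writing them down can take exponentially many digits.

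## 1 Introduction

In proprietary federated learning (PFL), a server combines the forecasts of agents whose encoders it can neither inspect nor train. Each agent controls only a linear decoder. Yang et al. (2025) coordinate the decoders through a dynamic game in which every agent pays the ensemble's tracking error plus its own ridge penalty. They compute the feedback Nash equilibrium in closed form, provided a system of coupled Riccati equations is solvable, and they adopt this equilibrium as the meaning of optimality in PFL.

An equilibrium guarantees that no agent gains by deviating alone. The server needs the ensemble to be accurate. One might expect accuracy to follow once solvability is secured, because all agents pursue the same target. Indeed, the open-loop equilibrium of the same game never tracks worse than agents who leave their predictions unchanged.

This expectation fails for the feedback equilibrium. The agents agree about the target, but they disagree about who should pay for the remaining corrections. Each pushes the error towards directions that the others will have to correct, and the pushes largely cancel. Anticipating this expensive contest raises the stakes one step earlier. With three types of agents, the stakes multiply from step to step.

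**Main Contribution.** For agents with a shared encoder, we classify the worst-case tracking loss of Nash synchronization for every choice of weights, ridge parameters and common forgetting rate (Theorem 2). There are three regimes: no amplification, exponential amplification, and doubly exponential amplification. In the last regime, our upper and lower bounds on the logarithm of the loss agree up to a constant factor. No singularity is involved, since every matrix inverted in our form of the recursion has real eigenvalues at least $1$. A general accuracy guarantee for the equilibrium of Yang et al. (2025) must therefore allow doubly exponential growth in the window length, even on instances where solvability is automatic.

**Secondary Contributions.** Doubly exponential growth of the decoders does not require features from a null set (Theorem 3). We also obtain the order of the price of anarchy (Corollary 4) and show that the error can survive to the end of the window (Corollary 5). The closed form can be exponentially longer than the description of the game (Corollary 6). Two simple changes to the game remove the amplification (Corollary 7).

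**Organization of the Paper.** Section 2 defines the game and the performance measure. Section 3 states the main results and explains the mechanism. Section 4 draws the consequences for PFL. Appendix A contains all proofs.

### 1.1 Related Work

The closest work is Yang et al. (2025), whose game we use. They report unstable forecasts for some longer windows, but give no bound on the equilibrium loss. Their sequel (Yang et al., 2026) treats a related game with homogeneous agents and lets the population grow with the window fixed. We fix the population and let the window grow.

**Coupled Riccati Equations.** The backward recursion for feedback equilibria is classical (Başar and Olsder, 1998). Much of the subsequent theory concerns solvability (e.g. Freiling et al., 1996) or convergence to an infinite-horizon equilibrium (e.g. Huang et al., 2025). Salizzoni et al. (2025) study the recursion of a time-invariant game as a dynamical system. Their simulations show fixed points, cycles and bounded non-convergent orbits. In PFL the features vary with time. We are not aware of an earlier example of doubly exponential growth for this recursion, or of a sharp growth law of the kind proved here.

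**Inefficiency of Dynamic Equilibria.** Fershtman and Nitzan (1991) showed that feedback strategies aggravate free-riding in a scalar public-good game. Başar and Zhu (2011) bound prices of anarchy in scalar linear-quadratic differential games. Offsetting efforts are familiar from policy games with conflicting targets (Nordhaus, 1994). Here the target is common, and the doubly exponential regime requires three dimensions.

Two ingredients of our arguments are borrowed. The open-loop comparison is the usual potential-game argument (Monderer and Shapley, 1996). Following an orbit by means of Brouwer degree is a standard technique in dynamics (see Zgliczyński and Gidea, 2004), and we prove the version we need.

### 1.2 Notation and Conventions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\preceq$ for the semidefinite order, and $e_j$ for the standard basis vectors. The inner product is $u\cdot v$. The expressions $uv$, $u/v$ and $u^2$ are coordinatewise. For $A\succeq0$, the norm $\|\wedge^jA\|$ of the $j$th exterior power is the product of the $j$ largest eigenvalues.

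Positive constants $c,C$ may change from line to line and never depend on time or on $T$. The symbols $O(\cdot)$, $\gtrsim$ and $\asymp$ hide such constants.

## 2 The Shared-Encoder Federated Setting

**The Agents.** There are $N$ agents. At time $t$, all of them receive the same feature matrix $Z_t\in\mathbb R^{d_y\times d_z}$, with $\|Z_t\|\le1$, from a deterministic encoder. Agent $i$ chooses a decoder $\beta^i_t\in\mathbb R^{d_z}$ and updates its prediction by
$$\hat Y^i_{t+1}=\hat Y^i_t+Z_t\beta^i_t,\qquad \hat Y^i_0=y_0 .$$
The game is played on a past window, so all features and targets are known in advance.

**The Server.** The server uses constant nonzero weights $w^1,\dots,w^N$ with sum $1$. The target jumps once: $y_1=\dots=y_T=y\neq y_0$. The ensemble error is
$$x_t=\sum_{i=1}^N w^i\hat Y^i_t-y .$$

**The Game.** Given ridge parameters $\gamma_i>0$ and a forgetting rate $\alpha\ge0$, agent $i$ minimizes
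$$J_i=\sum_{t=0}^{T-1}e^{-\alpha(T-1-t)}\big(|x_{t+1}|^2+\gamma_i|\beta^i_t|^2\big).$$
This is a special case of the objective in Section 3.2 of Yang et al. (2025). A *feedback Nash equilibrium* is a profile of strategies, each depending on time and the current predictions, which is a Nash equilibrium from every time and state.

We call $\theta_i=(w^i)^2/\gamma_i$ the *influence* of agent $i$. Agents of equal influence have the same *type*. Throughout,
$$b=e^\alpha,\qquad \bar\theta=\sum_{i=1}^N\theta_i,\qquad \nu=\text{the number of types}.$$

**The Performance Measure.** Agents who do nothing keep $x_t=x_0$. The worst-case *amplification* of the equilibrium is
$$\mathcal E_T=\sup_{Z_0,\dots,Z_{T-1},\;x_0\ne0}\ \frac{\sum_{t<T}b^t|x_{t+1}|^2}{\sum_{t<T}b^t|x_0|^2}.$$
It uses the time weights of the game and counts only tracking error.

## 3 Main Results

We first record that the equilibrium always exists (Proposition 1). We then determine its amplification (Theorem 2) and turn to random features (Theorem 3).

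### 3.1 Unconditional Existence

**Proposition 1 (Agents: The Equilibrium for a Shared Encoder).** *For every feature sequence there is a unique feedback Nash equilibrium. Put $R_i(T)=\theta_iI$. For $t<T$, abbreviate $R_i=R_i(t+1)$, $R=\sum_iR_i$ and $Z=Z_t$, and define*
$$F=(I+ZZ^\top R)^{-1},\qquad R_i(t)=\theta_iI+b\,F^\top\big(R_i+R_iZZ^\top R_i\big)F. \tag{1}$$
*Then $x_{t+1}=Fx_t$ and $w^i\beta^i_t=-Z^\top R_iFx_t$. The equilibrium costs satisfy*
$$\theta_iJ_i=b^{-T}x_0^\top\big(R_i(0)-\theta_iI\big)x_0 .$$
*All eigenvalues of $I+ZZ^\top R$ are real and at least $1$.*

### 3.2 The Sharp Growth Law

For $n\ge3$, let $\phi_n\in(1,2)$ be the root of
$$\phi^{-1}+\phi^{-2}+\dots+\phi^{-(n-1)}=1 .$$
Thus $\phi_3=(1+\sqrt5)/2$, $\phi_4=1.839\ldots$, and $\phi_n\uparrow2$.

**Theorem 2 (Server: Worst-Case Amplification).** *Fix $N$, $d_y$, $d_z$, the weights, the ridge parameters and $\alpha$. Assume that $d_z=1$ or $d_y\le\nu$, and let $n=\min(\nu,d_y)$. There are $c,C>0$ such that, for all sufficiently large $T$:*

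1. *if $n=1$, then $\mathcal E_T=1$;*
2. *if $n=2$, then $e^{cT}\le\mathcal E_T\le e^{CT}$;*
3. *if $n\ge3$, then $\exp(c\,\phi_n^T)\le\mathcal E_T\le\exp(C\,\phi_n^T)$.*

*Without the assumption on $d_z$, part 1 and the lower bounds still hold, and the other upper bounds hold with $n$ replaced by $\min(\nu d_z,d_y)$.*

For example, take three identical agents with three outputs and any common ridge parameter. Uniform weights give $\mathcal E_T=1$. The weights $(\frac12,\frac14,\frac14)$ give $e^{\Theta(T)}$. Any three distinct positive weights, however close to uniform, give $\exp(\Theta(\phi_3^T))$.

#### 3.2.1 Why Three Types Are Needed

The following informal calculation shows the mechanism. Take $N=d_y=n$, $d_z=1$ and $b=1$, and ignore the term $\theta_iI$ in (1). Suppose that $R_i=v_iv_i^\top$, and let $V$ have rows $v_i^\top$. For a feature $a$, put $\zeta=Va$. One backward step replaces $V$ by
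$$\operatorname{diag}\Big(\sqrt{1+\zeta_i^2}\Big)\,(I+\zeta\zeta^\top)^{-1}V .$$
The first factor records the agents' efforts, and the second records the correction of the error. When the $|\zeta_i|$ are large and comparable, $\det V$ is multiplied by about $|\zeta|^{n-2}$. Effort outweighs correction precisely when $n\ge3$. If the features cycle through $n$ suitable directions, the successive sizes $\kappa_t=|\zeta|$ satisfy
$$\kappa_t\asymp\kappa_{t-1}\kappa_{t-2}\cdots\kappa_{t-n+1}.$$

The proof must reach such a state from the proportional matrices $\theta_iI$, and it must keep the $|\zeta_i|$ comparable forever. The second task is delicate. For three agents, $\zeta$ is nearly proportional to $(\sin(\chi+2\pi i/3))_{i=1}^3$, and the angle follows the chaotic map $\chi\mapsto-2\chi$. We find a safe orbit of this map, and of its analogue for every $n$, and show that the true recursion can follow it.

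### 3.3 Random Features

The sharp rate uses carefully chosen features. Doubly exponential growth of the decoders does not.

**Theorem 3 (Agents: Growth for Random Inputs).** *Let $d_z=1$ and $d_y=\nu\ge3$. Draw $Z_0,\dots,Z_{T-1}$ independently and uniformly from the unit ball, and play the game on the realized features. There are $p_0,c>0$ such that the following holds with probability at least $p_0$ for every sufficiently large $T$: for every agent $i$, the equilibrium map $x_0\mapsto\beta^i_0$ has norm at least $\exp(c\cdot1.3^T)$.*

## 4 Use-Cases: From the Price of Anarchy to Safe Synchronization

### 4.1 Social Cost

The *price of anarchy* is the supremum, over features and jumps, of the equilibrium value of $\sum_iJ_i$ divided by its minimum over all decoders.

**Corollary 4 (Price of Anarchy).** *In part 3 of Theorem 2, the price of anarchy is $\exp(\Theta(\phi_n^T))$.*

### 4.2 The Synchronized Prediction

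The algorithm of Yang et al. (2025) starts its next forecast from the predictions at the end of the window. One might hope that the large errors disappear by then.

**Corollary 5 (Terminal Error).** *Let $\nu\ge3$ and $d_y\ge4$, and put $n'=\min(\nu,d_y-1)$. For every sufficiently large $T$, some features and some jump give*
$$|x_T|\ge\exp(c\,\phi_{n'}^T)\,|x_0| .$$
*If $d_z=1$ and $d_y>\nu$, this is sharp up to the value of $c$.*

### 4.3 The Length of the Closed Form

For fixed dimensions, recursion (1) takes $O(T)$ arithmetic operations. Its output can nevertheless be exponentially long.

**Corollary 6 (Exponentially Many Digits).** *Let $\alpha=0$, $d_z=1$ and $3\le\nu\le d_y$, and let the weights and ridge parameters be rational. There is a finite set of rational features such that, for every sufficiently large $T$, some sequence from this set gives an equilibrium gain of norm at least $\exp(c\cdot1.3^T)$. This game is described by $O(T)$ bits, while its gain takes $\Omega(1.3^T)$ bits in fractional or fixed-point notation.*

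### 4.4 Two Remedies

**Corollary 7 (Synchronization Without Amplification).** *For all $d_y$ and $d_z$, the tracking loss is at most that of doing nothing in each of the following cases:*

1. *the feedback equilibrium is played with $\gamma_i=\gamma\,(w^i)^2$ for a common $\gamma>0$;*
2. *the open-loop equilibrium is played, with arbitrary $\gamma_i>0$.*

## 5 Conclusion and Future Work

Existence, uniqueness and a closed form do not make Nash synchronization accurate. For a shared encoder, its worst-case loss is governed by the number of agent types and the output dimension. The loss is doubly exponential in the window length once both are at least three.

Our bounds are asymptotic in $T$, and we do not compute their constants or the probability $p_0$. The weights are treated as data of the game, as in the equilibrium theorem of Yang et al. (2025), and are not generated by their server rule. The instabilities that those authors observe involve scalar targets, distinct encoders and moving weights, so our results do not explain them. Two questions remain open: the exact rate when $d_z>1$ and $2\le\nu<d_y$, and whether the probability in Theorem 3 tends to $1$.

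## Appendix A. Proofs of Propositions and Theorems

### A.1 Proof of Proposition 1

We use backward induction. At time $t$, put $u^i=w^i\beta^i_t$, so that $x_{t+1}=x_t+Z\sum_iu^i$. Given equilibrium play after time $t$, agent $i$'s remaining cost, multiplied by $\theta_ib^{T-1-t}$, is
$$|u^i|^2+x_{t+1}^\top R_ix_{t+1}.$$
This is strictly convex in $u^i$. A profile is therefore a stage equilibrium if and only if $u^i=-Z^\top R_ix_{t+1}$ for all $i$.

Summing gives $(I+ZZ^\top R)x_{t+1}=x_t$. Since $R\succ0$, this matrix is similar to $I+R^{1/2}ZZ^\top R^{1/2}\succeq I$. Hence there is exactly one stage equilibrium, and it is the stated one. Substitution gives (1) and the cost formula. ∎

### A.2 Proof of Theorem 2: Upper Bounds

Write one step of (1), summed over agents, as $R^+=\bar\theta I+bS$. At the last backward step, Proposition 1 gives
$$\bar\theta\sum_{t<T}b^t|x_{t+1}|^2\le x_0^\top Sx_0 . \tag{2}$$

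**Step 1: a normal form.** Put $D=R^{1/2}Z$, $k=\|D\|^2$ and $A_i=R^{-1/2}R_iR^{-1/2}$. Then
$$S=R^{1/2}(I+DD^\top)^{-1}(I+U)(I+DD^\top)^{-1}R^{1/2},\qquad U=\sum_iA_iDD^\top A_i . \tag{3}$$
Since $A_i\succeq0$ and $\sum_iA_i=I$, we have $U\preceq k\sum_iA_i^2\preceq kI$. Agents of one type have the same $R_i$. Hence
$$\operatorname{rank}U\le\min(\nu d_z,d_y),$$
and the right side equals $n$ under the theorem's assumption. In Steps 3 and 4, $n$ denotes this minimum.

**Step 2: part 1.** If $d_y=1$, then (3) gives $S\le R$. If $\nu=1$, then $R_i=R/N$, and
$$S\preceq F^\top(R+RZZ^\top R)F=(R^{-1}+ZZ^\top)^{-1}\preceq R .$$
In both cases, induction gives $S\preceq\bar\theta\sum_{t<T}b^tI$ at the last step. By (2), $\mathcal E_T\le1$. Zero features give equality.

**Step 3: exterior powers.** By Cauchy–Schwarz, $\sum_iR_iZZ^\top R_i\succeq RZZ^\top R/N$. Therefore
$$S\succeq N^{-1}(R^{-1}+ZZ^\top)^{-1}\succeq cI,$$
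and so $R^+\preceq CS$. Taking determinants in (3) gives
$$\det S\le(1+k)^{n-2}\det R. \tag{4}$$
We claim that, for $1\le j<d_y$,
$$\|\wedge^jS\|\le C(1+k)^{j-1}\|\wedge^{j+1}R\|. \tag{5}$$
Since $R\succeq\bar\theta I$, we have $\|\wedge^jR\|\le C\|\wedge^{j+1}R\|$. This settles the case $k=0$.

For $k>0$, let $a$ be the image under $Z$ of a unit top right singular vector of $D$. Then $|a|\le1$ and $a^\top Ra=k$. Let $\Pi$ be the orthogonal projection onto $(R^{1/2}a)^\perp$. By (3),
$$S\preceq R^{1/2}\big[(1+k)\Pi+(1+k)^{-1}(I-\Pi)\big]R^{1/2}.$$
The $j$th exterior power of the bracket is $(1+k)^j\wedge^j\Pi+(1+k)^{j-2}(I-\wedge^j\Pi)$. With $\check R=R^{1/2}\Pi R^{1/2}=R-Raa^\top R/k$, we obtain
$$\|\wedge^jS\|\le(1+k)^j\|\wedge^j\check R\|+(1+k)^{j-2}\|\wedge^jR\| .$$

For orthonormal $f_1,\dots,f_j$, the Schur complement formula identifies $k\det[f_p^\top\check Rf_q]$ with the $R$-Gram determinant of $a,f_1,\dots,f_j$. Hence $k\|\wedge^j\check R\|\le\|\wedge^{j+1}R\|$. Together with $\check R\preceq R$, this gives $(1+k)\|\wedge^j\check R\|\le C\|\wedge^{j+1}R\|$, and (5) follows.

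**Step 4: the recurrence.** Let $L_j=\log\|\wedge^jR\|$. Then $L_j\le L_{j+1}+C$ and $\log(1+k)\le L_1+C$.

If $n=2$, then (4) gives $L_{d_y}^+\le L_{d_y}+C$. Thus $\|R(0)\|\le e^{CT}$.

If $n\ge3$, put $X_j=L_j$ for $j\le n-2$, and put $X_{n-1}=L_{d_y}$. Then (4) and (5) give
$$X_j^+\le(j-1)X_1+X_{\min(j+1,n-1)}+C,\qquad1\le j\le n-1 .$$
Define $\omega_j=\sum_{l=1}^{n-j}\phi_n^{-l}$. Then $\omega_1=1$, $\omega_n=0$, and $\phi_n\omega_j=1+\omega_{j+1}$ for $j<n$. Consequently $(\omega_1+\dots+\omega_j)_{j<n}$ is a positive eigenvector of the nonnegative matrix of the recurrence, with eigenvalue $\phi_n$. After $T$ steps, $X_1\le C\phi_n^T$.

In both cases, (2) completes the proof. ∎

### A.3 Tools for the Lower Bounds

From now on, $n$ is any integer with $2\le n\le\min(\nu,d_y)$. We use features with one nonzero column $a\in\mathbb R^n\times\{0\}$. The matrices $R_i$ are then block diagonal, and we work with their upper $n\times n$ blocks.

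We index these matrices by types $j=1,\dots,\nu$. If type $j$ has $\mu_j$ agents, then $R=\sum_j\mu_jR_j$. We put $\mu=(\mu_1,\dots,\mu_n)$ and adopt the convention $e_j=0$ for $j>n$. Let $\tau_L=\sum_{l<L}b^l$.

A *step* with feature $a$ maps the state $\mathbf R=(R_j)_j$ to $(\theta_jI+b\,\mathcal S_j(\mathbf R,a))_j$, where
$$\mathcal S_j(\mathbf R,a)=F^\top(R_j+R_jaa^\top R_j)F,\qquad F=I-\frac{aa^\top R}{1+a^\top Ra}.$$
A *word* lists features in the order in which these steps use them, that is, backwards in time. The map $\mathcal S$ is continuous on positive semidefinite states. For invertible $Q$, it satisfies
$$\mathcal S_j(Q^\top\mathbf RQ,a)=Q^\top\mathcal S_j(\mathbf R,Qa)\,Q. \tag{6}$$
The *free recursion* is $\mathbf R\mapsto\mathcal S(\mathbf R,a)$, with no bound on $|a|$.

**Lemma 8 (From Costs to Errors).** *Suppose $R(1)$ has orthonormal eigenvectors $p,q$ with eigenvalues $K\ge1$ and $\lambda$. Take $Z_0=(q+K^{-1/2}p)/\sqrt2$ and $x_0=p$. Then $|q\cdot x_1|=\sqrt K/(3+\lambda)$.*

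*Proof.* For $a=Z_0$ we have $|a|\le1$, $a^\top Ra=(1+\lambda)/2$ and $a^\top Rp=\sqrt{K/2}$. Substitute these in $x_1=Fp$. ∎

**Lemma 9 (Separating the Types).** *For every $\delta>0$, there are an invertible $Q$ and an integer $\ell$ with the following property. For all large $L$, some word of $L-1+\ell$ features of norm less than $1$ leads from $(\theta_jI)_j$ to a state with*
$$\big\|Q^\top R_jQ/(\tau_Lb^\ell)-e_je_j^\top\big\|<\delta,\qquad j=1,\dots,\nu .$$

*Proof.* Consider all states $Q^\top\mathbf RQ$, where $Q$ is invertible and $\mathbf R$ is reachable from $(\theta_jI)_j$ by the free recursion. Let $\mathcal C$ be the closure of this set.

By (6) and the invertibility of $F$, the set $\mathcal C$ is preserved by common congruences and by the maps $R_j\mapsto R_j+R_jaa^\top R_j$. Replace $a$ by $sa$, divide by $s^2$, and let $s\to\infty$. This shows that $\mathcal C$ is also preserved by
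$$R_j\mapsto R_jaa^\top R_j. \tag{7}$$

On a diagonal state, use $a=se_l$, rescale coordinate $l$ by $1/s$, and let $s\to\infty$. This squares the $l$th entry of every $R_j$ and changes nothing else. Hence $\mathcal C$ contains the state
$$R_j=\operatorname{diag}\big(\theta_j,\theta_j^2,\theta_j^4,\dots,\theta_j^{2^{n-1}}\big).$$
Applying (7) with $a=(1,\dots,1)$ gives $R_j=v_jv_j^\top$, where $v_j=(\theta_j,\theta_j^2,\dots,\theta_j^{2^{n-1}})$. By Descartes' rule of signs, a nonzero polynomial with at most $n$ monomials has fewer than $n$ positive roots. Therefore any $n$ of the $v_j$ are linearly independent.

For each $j>n$, apply (7) with a vector orthogonal to $v_j$ and to none of $v_1,\dots,v_n$. This makes $R_j$ zero and rescales $v_1,\dots,v_n$ by nonzero factors. A final congruence shows that $(e_je_j^\top)_j\in\mathcal C$.

Thus some free word $a_1,\dots,a_\ell$ and some $Q$ achieve error less than $\delta/2$. In the true recursion, first use $L-1$ zero features, which gives $R_j=\tau_L\theta_jI$. Then use the features $a_l/\sqrt{\tau_Lb^{l-1}}$ for $l=1,\dots,\ell$. After division by $\tau_Lb^l$, the $l$th of these steps is the free step plus $\theta_jI/(\tau_Lb^l)$. Since $\tau_L\to\infty$, continuity proves the claim. ∎

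### A.4 Proof of Theorem 2: The Lower Bound for $n\ge3$

Let $\mathcal F$ be the compact manifold of flags $G=(G_1\subset\dots\subset G_{n-1})$ in $\mathbb R^n$, where $\dim G_l=l$. Fix a Riemannian metric on it, and put $G_0=\{0\}$ and $G_n=\mathbb R^n$. Let $\mathcal F_\mu$ be the submanifold on which $G_1=\mathbb R\mu$.

Call $G$ *regular* if the unit normal $u$ of $G_{n-1}$ has no zero coordinate. For regular $G$, define $\Psi(G)\in\mathcal F_\mu$ by
$$\Psi(G)_l=\mathbb R\mu+G_{l-1}/u .$$
The sign of $u$ is irrelevant. The map $\Psi$ is well defined and smooth, because
$$G_{n-1}/u=(u^2)^\perp\qquad\text{and}\qquad\mu\cdot u^2\ge1. \tag{8}$$

**Lemma 10 (A Safe Orbit).** *There is a compact set $\mathcal K\subset\mathcal F_\mu$ of regular flags, at each of which the derivative of $\Psi|_{\mathcal F_\mu}$ is invertible, that contains an infinite orbit $\bar G(t+1)=\Psi(\bar G(t))$, $t\ge0$.*

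*Proof.* We construct a smooth right inverse of $\Psi$ near any $G'\in\mathcal F_\mu$. Write $G'_2=\operatorname{span}(\mu,\mu g)$, where $g$ is a nonconstant vector chosen to depend smoothly on $G'$ locally.

Between two consecutive distinct coordinates of $g$, the function
$$s\mapsto\sum_{i=1}^n\frac{\mu_i}{g_i-s}$$
has positive derivative and runs from $-\infty$ to $+\infty$. It has a simple root $s$ there, which continues smoothly under small changes of $G'$. Let $u$ be the unit vector in the direction of $(1/(g_i-s))_i$. Then $\mu\cdot u=0$ and $\mu/u\in G_2'$. Put
$$G_l=u\,\big(G'_{l+1}\cap(u^2)^\perp\big),\qquad1\le l\le n-1 .$$
Since $\mu\notin(u^2)^\perp$, this is a flag that depends smoothly on $G'$. Its normal is $u$, its first space is $\mathbb R\mu$, and $\Psi(G)=G'$.

Cover $\mathcal F_\mu$ by finitely many compact sets, each contained in the domain of such an inverse. Let $\mathcal K$ be the union of their images. The chain rule gives invertibility of the derivative on $\mathcal K$. Since $\Psi(\mathcal K)=\mathcal F_\mu\supseteq\mathcal K$, taking preimages gives orbits in $\mathcal K$ of every finite length. Compactness gives an infinite one. ∎

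Fix a compact neighbourhood $\mathcal N$ of $\mathcal K$ in $\mathcal F$ that consists of regular flags. The constants in the next lemma depend only on $\mathcal N$ and the multiplicities.

For an invertible matrix $V$, write $W=V^{-1}$ and list the rows of $W$ in some order $z_1,\dots,z_n$. They determine a flag and a sequence of *heights*:
$$G_l=\operatorname{span}(z_1,\dots,z_l),\qquad s_l=\operatorname{dist}(z_l,G_{l-1}).$$

**Lemma 11 (One Step).** *Suppose a positive semidefinite state has the form*
$$R_j=V^\top(e_je_j^\top+B_j)V+\Omega_j,\qquad\|B_j\|\le\varepsilon,\quad\|\Omega_j\|\le1,\quad\|W\|\le|\mu|+1, \tag{9}$$
*and that $G\in\mathcal N$. Let $a$ be the standard basis vector indexing the row $z_n$. Put $\kappa=1/s_n$ and $\eta=\varepsilon+1/\kappa$. If $\eta$ is small enough, then*
$$\mathcal S_j(\mathbf R,a)=(V^+)^\top(e_je_j^\top+B_j^+)V^+$$
*for an invertible $V^+$ with $\|W^+\|\le|\mu|+1$. List the rows of $W^+$ by moving the index of $z_n$ to the front. Then:*

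1. *$\|B_j^+\|\le C\eta^2$;*
2. *$\operatorname{dist}(G^+,\Psi(G))\le C\eta$;*
3. *$s_1^+=|z_1^+|\asymp1$, and $s_{l+1}^+\asymp s_l/\kappa$ and $|z_{l+1}^+|\asymp|z_l|/\kappa$ for $l<n$;*
4. *if $\nu=n$, then $\|B_j^+\|\le C\kappa^{-2}$ and $\|W^+-a\mu^\top\|\le C/\kappa$.*

*Proof.* The vector $\zeta=Va$ satisfies $W\zeta=a$. It is therefore orthogonal to $G_{n-1}$, and $z_n\cdot\zeta=1$. Hence $\zeta=\kappa u$, where $u$ is a unit normal of $G_{n-1}$. Put
$$h_j=W^\top R_ja=e_je_j^\top\zeta+B_j\zeta+W^\top\Omega_ja=e_je_j^\top\zeta+O(\kappa\eta).$$
Let $H$ have rows $h_1^\top,\dots,h_n^\top$. Then
$$H=\kappa\big(\operatorname{diag}(u)+O(\eta)\big).$$
Since $G\in\mathcal N$, all singular values of $H$ are comparable to $\kappa$. For $j>n$, we have $h_j=O(\kappa\eta)$.

Define $V^+=HVF$. Its $j$th row is $(F^\top R_ja)^\top$. Using $F^{-1}=I+aa^\top R$, we obtain
$$W^+=WH^{-1}+a\Big(\sum_{j\le\nu}\mu_jh_j\Big)^{\!\top}H^{-1}=WH^{-1}+a\big(\mu+O(\eta)\big)^\top. \tag{10}$$
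The $O(\eta)$ term comes only from the types $j>n$. In particular, $\|W^+\|\le|\mu|+1$ for small $\eta$. Since $FW^+=WH^{-1}$,
$$B_j^+=H^{-\top}\big(W^\top R_jW+\mathbf 1_{j>n}\,h_jh_j^\top\big)H^{-1}.$$
By (9), $W^\top R_jW=O(1)$. This proves parts 1 and 4.

Equation (10) says that $z_1^+=\mu+O(\eta)$ and $z_{l+1}^+=z_lH^{-1}$ for $l<n$. Thus
$$G_l^+=\mathbb Rz_1^++G_{l-1}H^{-1}.$$
By (8), the angle between $z_1^+$ and the hyperplane $G_{n-1}H^{-1}$ is bounded below. The flag $G^+$ is therefore a Lipschitz function of $(z_1^+,H/\kappa)$ near $(\mu,\operatorname{diag}u)$, uniformly over $G\in\mathcal N$. This proves part 2. The same angle bound gives
$$s_{l+1}^+\asymp\operatorname{dist}\big(z_lH^{-1},G_{l-1}H^{-1}\big)\asymp s_l/\kappa ,$$
and the remaining claims in part 3 follow from the singular values of $H$. ∎

**Proposition 12 (A Doubly Exponential Orbit).** *Let $3\le n\le\min(\nu,d_y)$. There is an infinite word in the open unit ball of $\mathbb R^n$ such that, after $t$ steps and for all large $t$,*
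$$\lambda_{\max}(R)\ge\exp(c\,\phi_n^t),\qquad\lambda_{\min}(R)\le Cb^t .$$

*Proof.* We will choose a small radius $r$, then a large number $\kappa_0$, and finally a large integer $L$.

**Step 1: a family of words.** Use normal coordinates on $\mathcal F_\mu$ centred at each point $\bar G(t)$ of the safe orbit. For $|p|\le r$, let $G(0,p)$ be the flag with coordinates $p$ at $\bar G(0)$. Choose, continuously in $p$, an orthogonal matrix $O_p$ whose successive rows span this flag. Put $V_0=\kappa_0O_p^\top$. Its flag is $G(0,p)$, and all its heights equal $1/\kappa_0$.

Begin with the word of Lemma 9 for $\delta=1/\kappa_0$, and let $t$ count the steps after it. Put $Q_p=QV_0$ and $m_t=\tau_Lb^{\ell+t}$. At step $t$, use the feature $Q_pa_t/\sqrt{m_t}$, where $a_t$ runs periodically through $e_n,e_{n-1},\dots,e_1$. By (6), the rescaled matrices $\tilde R_j=Q_p^\top R_jQ_p/m_t$ satisfy
$$\tilde R_j^+=\mathcal S_j(\tilde{\mathbf R},a_t)+\theta_jQ_p^\top Q_p/m_{t+1}.$$
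Take $L$ so large that, for all $p$ and $t$, both the feature and the last term have norm less than $1$. At $t=0$, the rescaled state has the form (9) with $\varepsilon_0=1/\kappa_0$ and $\Omega_j=0$.

**Step 2: growth while the flags stay in $\mathcal N$.** Suppose that Lemma 11 has applied at steps $0,\dots,t-1$. Its part 3 gives
$$\kappa_t\asymp\kappa_0\prod_{s=0}^{t-1}\kappa_s\quad(1\le t<n),\qquad\quad\kappa_t\asymp\kappa_{t-1}\cdots\kappa_{t-n+1}\quad(t\ge n). \tag{11}$$
Since $n\ge3$, induction gives $\kappa_t\ge c\kappa_0\kappa_{t-1}\ge\kappa_0^{1/2}\kappa_{t-1}$ when $\kappa_0$ is large. Part 1 gives $\eta_t\le C\eta_{t-1}^2+1/\kappa_t$, and hence
$$\eta_t\le2\kappa_0^{-1-t/2}. \tag{12}$$
The lemma therefore continues to apply as long as the flags $G(t,p)$ stay in $\mathcal N$.

**Step 3: choosing $p$.** By part 2 of the lemma, $G(t,p)$ is within $C\eta_{t-1}$ of $\mathcal F_\mu$, where $\eta_{-1}=0$. Let $\xi_t(p)$ be the coordinates at $\bar G(t)$ of its nearest point in $\mathcal F_\mu$. In particular, $\xi_0(p)=p$.

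Let $A_t$ be the derivative of $\Psi|_{\mathcal F_\mu}$ at $\bar G(t)$. By compactness of $\mathcal K$, there is $\Lambda\ge1$ with $\|A_t\|,\|A_t^{-1}\|\le\Lambda$ for all $t$. Put $r_t=r(4\Lambda)^{-t}$.

Suppose that $|\xi_s(p)|\le r_s$ for all $s\le t$. If $r$ is small and $\kappa_0$ is large, the corresponding flags lie in $\mathcal N$. Then $\xi_{t+1}$ is defined and continuous on the set of such $p$. Taylor's theorem and (12) give
$$|\xi_{t+1}-A_t\xi_t|\le C\big(r_t^2+\eta_{t-1}+\eta_t\big)\le r_{t+1}. \tag{13}$$
The last inequality holds for every $t$ once $r$ is chosen small and then $\kappa_0$ large.

Define the open sets
$$U_0=\{|p|<r\},\qquad U_{t+1}=\{p\in U_t:|\xi_{t+1}(p)|<r_{t+1}\}.$$
We claim that $|\xi_t|=r_t$ on $\partial U_t$, and that the Brouwer degree $\deg(\xi_t,U_t,0)$ is $\pm1$. Both statements are clear for $t=0$.

Assume them for $t$. On $\partial U_t$ we have $|A_t\xi_t|\ge4r_{t+1}$. By (13), the straight homotopy from $A_t\xi_t$ to $\xi_{t+1}$ has norm at least $3r_{t+1}$ there. Hence $\deg(\xi_{t+1},U_t,0)=\pm1$ and $\overline{U_{t+1}}\subset U_t$. This inclusion gives the boundary statement for $t+1$, and excision gives the degree statement.

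The compact sets $\overline{U_t}$ are thus nonempty and nested. Fix $p$ in their intersection. For this $p$, Lemma 11 applies at every step.

**Step 4: the eigenvalues.** By (11), for a suitable constant $C'$, the numbers $\log\kappa_t-C'$ are each at least the sum of their $n-1$ predecessors when $t\ge n$. They are positive for $t<n$, since $\kappa_0$ is large. Thus $\log\kappa_t\ge c\phi_n^t$.

By (9), $a_t^\top\tilde Ra_t\ge\kappa_t^2/2$. Also $W_t^\top\tilde RW_t=O(1)$, while $\|W_t\|\ge|z_1|\ge c$ for $t\ge1$. Hence $\lambda_{\min}(\tilde R)\le C$. The matrix $Q_p$ and the initial word are now fixed, and $m_t\asymp b^t$. Undoing the rescaling proves the proposition. ∎

To prove the lower bound in Theorem 2, take the first $T-1$ letters of this word as $Z_{T-1},\dots,Z_1$. Choose $Z_0$ and $x_0$ by Lemma 8. Then
$$\mathcal E_T\ge\frac{\exp(c\,\phi_n^{T-1})}{(3+Cb^T)^2\,Tb^T},$$
which has the required order. ∎

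### A.5 Proof of Theorem 2: The Lower Bound for $n=2$

We work in $\mathbb R^2$, with $\theta_1\ne\theta_2$. Let $K\ge\lambda$ be the eigenvalues of $R$, with unit eigenvectors $p,q$.

A *reset* is a step with feature $q$. It has $Fp=p$ and $Fq=q/(1+\lambda)$. Therefore
$$K^+\ge bK,\qquad\lambda^+\le\bar\theta+b\,\frac{\lambda+\lambda^2}{(1+\lambda)^2}\le\bar\theta+b .$$

**Claim.** *There are $K_0$ and $\ell_0$ such that, from any reachable state with $K\ge K_0$ and $\lambda\le\bar\theta+b$, some admissible word of length $\ell\le\ell_0$ multiplies $K$ by at least $2b^\ell$.*

The claim implies the lower bound. Reach such a state by zero features followed by a reset. Then alternate the words of the claim with resets, and pad with resets to length $T-1$. This gives $K\ge c\,2^{T/(\ell_0+1)}b^T$ and $\lambda\le\bar\theta+b$. Lemma 8 yields $\mathcal E_T\ge c\,2^{T/(\ell_0+1)}/T$.

*Proof of the claim.* In the eigenbasis of $R$, apply the congruence $P=\operatorname{diag}(K^{-1/2},1)$. The state then lies in the compact set of positive semidefinite tuples satisfying
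$$R=\operatorname{diag}(1,\lambda),\qquad\lambda\le\bar\theta+b,\qquad\lambda_j:=(R_j)_{22}\ge\theta_j .$$
By (6), a step now adds $\theta_jP^2$ in place of $\theta_jI$, and admissibility means $|Pa|\le1$.

Consider the limit $K=\infty$, in which a step adds $\theta_je_2e_2^\top$. It suffices to find, for each state in the compact set, a word with all $|a_2|\le\frac12$ that makes $R_{11}>2b^\ell$, where $\ell$ is its length. Such a word also works for nearby states and large finite $K$, so compactness gives $K_0$ and $\ell_0$. We build the word in three parts.

*First,* we arrange that
$$\theta_1+(b-1)\lambda_1\ne\theta_2+(b-1)\lambda_2 . \tag{14}$$
Equality would mean that $b>1$ and that $\Delta=\lambda_1-\lambda_2$ is the unique solution of $\Delta=\theta_1-\theta_2+b\Delta$, which is nonzero. In that case use the feature $e_2/2$. It gives
$$\Delta^+=\theta_1-\theta_2+bf\Delta,\qquad f=\frac{1+(\lambda_1+\lambda_2)/4}{(1+\lambda/4)^2}<1 .$$
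Thus $\Delta^+\ne\Delta$, and (14) holds afterwards. The entry $R_{11}$ remains positive.

*Second,* use $L$ zero features and apply the congruence $\operatorname{diag}(b^{-L/2},\tau_L^{-1/2})$. As $L\to\infty$, the state tends to
$$B_j=\operatorname{diag}(1,\sqrt{b-1})\,R_j\operatorname{diag}(1,\sqrt{b-1})+\theta_je_2e_2^\top .$$
The sum $B=\sum_j\mu_jB_j$ is positive definite. By (14), the entries $(B_1)_{22}$ and $(B_2)_{22}$ are positive and distinct. As in Lemma 9, any fixed free word can now be implemented with error tending to zero as $L\to\infty$, up to a factor $b$ per step. It remains to make the $(1,1)$ entry of the sum arbitrarily large by a free word starting from $(B_j)_j$.

*Third,* suppose that $B_j=\varrho_jB$ for all $j$. Then $\varrho_1$ and $\varrho_2$ are positive and distinct. A free step with $a\neq0$ gives the matrices $\varrho_jF^\top(B+\varrho_jBaa^\top B)F$, and the first two are not proportional. We may therefore assume that some $B_j$ is not a multiple of $B$.

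Choose $a$ with $a_2\ne0$ such that $B_ja$ and $Ba$ are linearly independent. Use the feature $sa$. As $s\to\infty$, the vector $Fe_1$ tends to a nonzero vector orthogonal to $Ba$. This limit is not orthogonal to $B_ja$. Hence
$$(\mathcal S_j)_{11}\ge s^2(a^\top B_jFe_1)^2\longrightarrow\infty .$$
This proves the claim and completes the proof of Theorem 2. ∎

### A.6 Proof of Theorem 3

Here $n=\nu\ge3$, so $\sum_{j\le n}\mu_j=N$. Say that a state has *profile* $(V,M,q,\sigma)$ if $V$ is invertible with rows $v_j^\top$ and
$$\|R_j-v_jv_j^\top\|\le M,\qquad M\ge1,\qquad\|V^{-1}-q\mu^\top\|\le1/\sigma,\qquad|q|\le1 .$$
Put $\rho=\min_j|v_j|$ and $\bar\rho=\max_j|v_j|$. Writing any vector $f$ as $V^{-\top}(V^\top f)$ gives
$$|V^\top f|\ge\sigma\operatorname{dist}(f,\mathbb R\mu). \tag{15}$$
Taking $f=e_j$ shows that $\rho\gtrsim\sigma$.

**Lemma 13 (One Generic Step).** *There is a constant $C_0$ with the following property. Suppose that $0<\delta\le1$, $|a|\le1$, and*
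$$|v_j\cdot a|\ge\delta|v_j|\ \text{ for all }j,\qquad\delta\sigma|q|\ge C_0,\qquad\delta\rho\ge C_0M. \tag{16}$$
*After the step with feature $a$, the state has a profile with $M^+=CM/\delta^2$, $q^+=a/\sqrt b$, $\sigma^+=c\delta\rho$ and $|v_j^+|\asymp|F^\top R_ja|$. Moreover:*

1. *$\rho^+\gtrsim\delta\rho$ and $\bar\rho^+\gtrsim\delta\rho\sigma$;*
2. *either $\rho^+\gtrsim\delta\rho\sigma$, or $\rho\gtrsim\delta\bar\rho$.*

*Proof.* Put $\zeta=Va$, $k_j=a^\top R_ja$, $k=\sum_j\mu_jk_j$ and $g_j=F^\top R_ja$. By (16), $|\zeta_j|\ge\delta\rho\ge C_0M$, so $k_j=\zeta_j^2(1+O(1/C_0))$.

The matrix $\check R_j=R_j-R_jaa^\top R_j/k_j$ annihilates $a$, so $F^\top\check R_jF=\check R_j$. Therefore
$$R_j^+=\theta_jI+b\check R_j+v_j^+(v_j^+)^\top,\qquad v_j^+=\sqrt{b(1+1/k_j)}\;g_j .$$
The number $x^\top\check R_jx$ is the minimum of the quadratic form $R_j$ on the line $x+\mathbb Ra$. Evaluating this form at $x-(v_j\cdot x/\zeta_j)a$ gives $0\preceq\check R_j\preceq M(1+1/\delta)^2I$. This proves the bound on $M^+$.

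Let $H$ have rows $(V^{-\top}R_ja)^\top$. Then $H=\operatorname{diag}(\zeta)+O(M)$, so $\|H^{-1}\|\le2/(\delta\rho)$. As in (10),
$$(V^+)^{-1}=b^{-1/2}\big(V^{-1}H^{-1}+a\mu^\top\big)\operatorname{diag}\big((1+1/k_j)^{-1/2}\big).$$
This gives the stated $q^+$ and $\sigma^+$. By (15), $\rho^+\gtrsim\delta\rho$.

Put $\hat\zeta=\zeta/\sqrt{\mu\cdot\zeta^2}$ and $f_j=e_j-\hat\zeta_j\,\mu\hat\zeta$. Since $g_j=R_ja-k_jRa/(1+k)$,
$$g_j=\zeta_jV^\top\big(f_j+O(1/C_0)\big)+O(M). \tag{17}$$
Also $a=V^{-1}\zeta=(\mu\cdot\zeta)q+O(|\zeta|/\sigma)$. Together with $|\zeta|\gtrsim\delta\sigma$ and (16), this gives $\mu\cdot\hat\zeta=O(1/C_0)$.

Consider the compact set of vectors with $\mu\cdot\hat\zeta^2=1$ and $\mu\cdot\hat\zeta=0$. Suppose that $f_j\in\mathbb R\mu$ at a point of this set. Summing coordinates gives $f_j=\mu/N$, so
$$\hat\zeta_i\hat\zeta_j=-1/N\qquad\text{for every }i\ne j .$$
In that case no coordinate of $\hat\zeta$ vanishes. This cannot happen for every $j$, because the product of $\hat\zeta_1\hat\zeta_2$, $\hat\zeta_2\hat\zeta_3$ and $\hat\zeta_3\hat\zeta_1$ is a square.

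By compactness, there is $c_0>0$ such that both of the following hold on a neighbourhood of this set:

- some $f_j$ is at distance at least $c_0$ from $\mathbb R\mu$;
- either every $f_j$ is at distance at least $c_0$ from $\mathbb R\mu$, or $\min_i|\hat\zeta_i|\ge c_0$.

Take $C_0$ large. By (15) and (17), distance at least $c_0$ implies $|g_j|\gtrsim\delta\rho\sigma$. If $\min_i|\hat\zeta_i|\ge c_0$, then $\rho\ge\min_i|\zeta_i|\ge c_0\delta\bar\rho$. This proves both parts. ∎

**A starting profile.** Follow the orbit constructed in Proposition 12. For $t\ge n$, part 3 of Lemma 11 gives
$$|z_l|\asymp s_l\asymp(\kappa_{t-1}\cdots\kappa_{t-l+1})^{-1}.$$
The normalized rows $z_l/|z_l|$ thus have determinant bounded away from zero, so $\|V_t\|\le C\kappa_t$. By (11), $\kappa_t\asymp\kappa_{t-1}^2/\kappa_{t-n}$ for $t>n$.

Apply part 4 of Lemma 11 and undo the rescaling. The true state then has a profile with matrix $\sqrt{m_t}\,V_tQ_p^{-1}$, vector $q=Q_pa_{t-1}/\sqrt{m_t}$, and
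$$\rho\gtrsim\sqrt{m_t}\,\kappa_t,\qquad M\le Cm_t\big(1+\kappa_t^2/\kappa_{t-1}^2\big),\qquad\sigma|q|\gtrsim\kappa_{t-1}.$$
Since $m_t\asymp b^t$, both $\rho/M$ and $\sigma|q|$ tend to infinity. A finite word therefore makes both as large as we wish. The same holds for an open set of nearby words, if we keep $V$ and double $M$.

**Iteration.** Restart the step count after such a word. Fix $\delta_0\in(0,1]$ and put $\delta_t=\delta_02^{-t}$. Suppose that the feature at each step $t$ satisfies
$$|v_j\cdot a|\ge\delta_t|v_j|\qquad\text{for all }j. \tag{18}$$

Suppose Lemma 13 applies at steps $t$ and $t+1$. If the first alternative holds at step $t+1$, then
$$\rho_{t+2}\gtrsim\delta_t\rho_{t+1}\sigma_{t+1}\gtrsim\delta_t^3\rho_t^2 .$$
If the second holds, then
$$\rho_{t+2}\gtrsim\delta_t\rho_{t+1}\gtrsim\delta_t^2\bar\rho_{t+1}.$$
In both cases $\rho_{t+2}\gtrsim\delta_t^3\rho_t\sigma_t$.

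Put $\ell_t=\log(\rho_t/M_0)$ for $t\ge0$, and put $\ell_{-1}=\log(\sigma_0|q_0|)$. Condition (18) implies $|a|\ge\delta_t$. As long as the lemma applies, we therefore have
$$\log(\sigma_t|q_t|)\ge\ell_{t-1}-C(t+1),\qquad\log(M_t/M_0)\le C(t+1)^2, \tag{19}$$
and
$$\ell_1\ge\ell_0-C,\qquad\ell_{t+2}\ge\ell_t+\ell_{t-1}-C(t+1).$$

Choose a large constant $A$, and then a starting word with $\ell_{-1},\ell_0\ge2A$. Since $1.3^3<1.3+1$, induction gives $\ell_t\ge A\cdot1.3^t$. At each stage, these bounds and (19) imply the last two conditions in (16), so the induction continues. The gain of an agent of type $j$ is a fixed nonzero multiple of $g_j$. Hence (18) at every step implies the conclusion of Theorem 3.

**Probability.** The backward recursion reads independent features. Given the earlier ones, (18) fails at step $t$ with probability at most $C\delta_t$, by the volume of $n$ slabs in the ball. Choose $\delta_0$ so that these bounds sum to at most $\frac12$, and then choose the starting word. The first features read lie in the open set of starting words with a probability $p_1>0$ independent of $T$. The theorem follows with $p_0=p_1/2$. ∎

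### A.7 Proofs of Corollaries

**Corollary 4.** Doing nothing has social cost at most $NT|x_0|^2$. Since $\|Z_0\|\le1$, the first stage of any profile costs at least $cb^{-T}|x_0|^2$. The equilibrium social cost is at least its discounted tracking loss, and by Proposition 1 it is at most $C\|R(0)\||x_0|^2$. Sections A.2 and A.4 give the result, since the factors $T$ and $b^T$ do not affect the order $\exp(\Theta(\phi_n^T))$. ∎

**Corollary 5.** Apply Proposition 12 in the first $n'$ coordinates to choose $Z_{T-1},\dots,Z_1$. Then $e_{d_y}$ is an eigenvector of $R(1)$, with eigenvalue $\bar\theta\tau_T\le\bar\theta Tb^T$. Apply Lemma 8 with $q=e_{d_y}$ and with $p$ a top eigenvector of the upper block. The last coordinate of $x_1$ has size at least $\exp(c\phi_{n'}^T)$, and no later feature can change it. Sharpness follows from $|x_T|^2\le T\mathcal E_T|x_0|^2$ and Theorem 2. ∎

**Corollary 6.** Work in $\mathbb R^n$ with $n=\nu$. Choose $n(n-1)+1$ rational vectors in the unit ball such that any $n$ of them are linearly independent. No $n$ hyperplanes through the origin contain them all. By compactness, there is $\delta_0>0$ such that, for any unit vectors $v_1,\dots,v_n$, one of the chosen vectors $a$ satisfies $|v_j\cdot a|\ge\delta_0$ for all $j$.

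Take a rational word in the open set of starting words from Section A.6. Continue it with the chosen vectors so that (18) always holds. The iteration in that section gives the bound on the gain, and only finitely many distinct features are used. ∎

**Corollary 7.** In the first case $\nu=1$, so part 1 of Theorem 2 applies. In the second, consider the strictly convex quadratic function of the decoders
$$\sum_{t<T}b^{-(T-1-t)}\Big(|x_{t+1}|^2+\sum_i\gamma_i|\beta^i_t|^2\Big).$$
It differs from $J_i$ by terms that do not depend on agent $i$'s decoders. Its minimizer is therefore the unique open-loop equilibrium. The tracking loss at the minimizer is at most the value of this function at zero, which is the loss of doing nothing. ∎
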